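# Optimal Convergence Exponents for Finite Element and Extreme Learning Surrogates of Parametrized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a surrogate for parameter-dependent elliptic equations. Finite element solutions at $J$ parameter values are interpolated by an extreme learning machine (ELM) with $M$ independent random ReLU features and output weights of minimal norm. For more than four parameters, Burman, Larson, Larsson and Vallin obtained the rate $M^{-1/2}$ by assuming an approximation property of the features and stability of the interpolant.

For every $\varepsilon>0$ we give an explicit feature distribution for which neither assumption is needed and the rate is $M^{-2+\varepsilon}$. This rate is attained in mean square by independent uniform points with $J$ proportional to $M$, and in the max norm by greedily chosen points. Neither the features nor the points depend on the equation. No two-layer ReLU network, even a fully trained one, has an exponent larger than 2. The same rate follows for potential reconstruction in quantitative photoacoustic tomography.

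## 1 Introduction

**Parameter-Dependent PDE.** Let $\Omega_x\subset\mathbb R^d$, $d\in\{2,3\}$, be a spatial domain and $\Omega_t=[0,1]^N$ a parameter domain. On $\mathcal O=\Omega_x\times\Omega_t$ we study the Dirichlet problem
$$-\Delta u+\mu u=f,\qquad \mu(x,t)=\mu_0(x)+\sum_{i=1}^{N}t_i\,\mu_i(x) \tag{1.1}$$
Recovering $\mu$ from measurements, as in quantitative photoacoustic tomography (QPAT), calls for many evaluations of the map $t\mapsto u(\cdot,t)$. For $N>4$, Burman, Larson, Larsson and Vallin [3] replace this map by a surrogate $u_h$. They compute finite element solutions at $J$ points and interpolate them by an ELM [10] with $M\ge\kappa J$ independent ReLU features, choosing the output weights of least Euclidean norm.

Their high-dimensional error theorem bounds the parametric error by a multiple of $M^{-1/2}$, and their reconstruction theorem inherits this rate. Both results are conditional. The features are assumed to approximate every Barron function at the rate $M^{-1/2}$, and the interpolant is assumed to be quasi-optimal.

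**Motivation and Earlier Work.** The solution is smooth in $t$, so a faster rate is conceivable. Siegel and Xu [18] showed that ReLU networks with freely chosen inner parameters approximate very smooth functions in $L^2$ at the rate $M^{-2}\log M$, in any dimension. For uniformly sampled inner parameters, Liu, Mao and Xu [11] proved the rate $M^{-1/2-3/(2N)}$ up to logarithms. Mao and Xu [14] showed that on the sphere this rate cannot be improved for antipodally quasi-uniform parameters, however smooth the target. Related results on bounded domains are in [9, 12], and faster rates for smooth activations are in [8, 16].

These results concern approximation by the span of the features, whereas the surrogate is determined by point values. Chen, Luo and Peng [5] give spectral upper bounds for random-feature approximation and, separately, for regularized recovery in the limiting kernel space. Minimum-norm random-feature interpolation has been analyzed when the dimension grows with the sample size [15], by comparison with the infinite-width model [4], and for Fourier features [6]. We know of no earlier result in which a ReLU random-feature interpolant approaches the exponent 2 in high dimension.

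**Contributions and Significance.** The framework of [3] leaves the feature distribution and the interpolation points open. We specify both, keep the algorithm unchanged, and prove the following.

- With independent uniform points and $M=\kappa J$, where $\kappa$ is an absolute constant, the parametric error is $O(M^{-2+\varepsilon})$ in $L^2(\mathcal O)$ and $O(M^{-3/2+\varepsilon})$ in the max norm over $\Omega_t$. No approximation or stability property is assumed.
- With at most $M/\kappa$ points, chosen greedily and without reference to the PDE, the error is $O(M^{-2+\varepsilon})$ in the max norm as well.
- With these points, the surrogate contributes $O(M^{-2+\varepsilon})$ to the reconstruction error in QPAT, beyond the finite element error.

A standard lower bound shows that the exponent 2 is optimal for the surrogate. As in [3], the exponent is independent of $N$ but the constants are not.

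**Paper Outline.** Section 2 fixes the problem and recalls its parameter regularity. Section 3 defines the features and the points, establishes approximation and stability, and proves the main result, Theorem 3.2. Section 4 treats the inverse problem, and Section 5 concludes.

## 2 The Parametrized Problem

**Assumption 2.1 (Standing Assumptions).**

- **Domains.** $\Omega_x$ is a convex polygon or polyhedron, the Dirichlet data vanish, and $N\ge5$.
- **Coefficients.** Each $\mu_i$ belongs to $L^\infty(\Omega_x)$, and $0<\mu_{\min}\le\mu\le\mu_{\max}$ a.e. in $\mathcal O$.
- **Right-Hand Side.** $f=f_0+\sum_i t_if_i$ with $f_i\in H^{-1}(\Omega_x)$.

With $W'=L^2(\Omega_t;H^{-1}(\Omega_x))$, set
$$C_f=\|f\|_{W'}+\sum_{i=1}^N\|\partial_{t_i}f\|_{W'},\qquad a_t(v,\varphi)=(\nabla v,\nabla\varphi)_{\Omega_x}+(\mu(\cdot,t)v,\varphi)_{\Omega_x}$$
We write $a\lesssim b$ for $a\le Cb$. The constant may depend on $N$, the domain, the coefficients and the fixed exponents. It never depends on $f$, the mesh size, $M$, $J$ or the random draw.

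The next lemma is contained in [3, Theorems 2.1 and 3.1].

**Lemma 2.1 (Parameter Regularity).** *Let $V$ be a closed subspace of $H_0^1(\Omega_x)$, and let $u_V(t)\in V$ satisfy $a_t(u_V(t),\varphi)=\langle f(\cdot,t),\varphi\rangle$ for all $\varphi\in V$. Then $u_V$ is smooth in $t$, and for every fixed integer $L\geq 0$, uniformly in $V$,*
$$\|u_V\|_{H^L(\Omega_t;H_0^1(\Omega_x))}\lesssim C_f \tag{2.1}$$

**Proof.** The operator on $V$ defined by $a_t$ is affine in $t$ and uniformly coercive, so its inverse is smooth in $t$. Differentiation gives
$$a_t(\partial_t^\alpha u_V,\varphi)=\langle\partial_t^\alpha f,\varphi\rangle-\sum_i\alpha_i(\mu_i\,\partial_t^{\alpha-e_i}u_V,\varphi)_{\Omega_x}$$
Test with $\partial_t^\alpha u_V$ and use induction on $|\alpha|$, noting that $\partial_t^\alpha f=0$ for $|\alpha|\ge2$. ∎

## 3 Interpolation by Extreme Learning Machines

### 3.1 Finite Element Method

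Let $V_{h_x}\subset H_0^1(\Omega_x)$ be the Lagrange space of degree $p$ on a shape-regular mesh of size $h_x$, and let $u_{h_x}$ be the Galerkin solution. For integers $1\le s\le p+1$, Céa's lemma and the Aubin–Nitsche argument give, uniformly in $t$,
$$\|u(\cdot,t)-u_{h_x}(\cdot,t)\|_{\Omega_x}\lesssim h_x^s\|u(\cdot,t)\|_{H^s(\Omega_x)} \tag{3.1}$$
The convexity of $\Omega_x$ and the properties of the mesh enter only through (3.1).

### 3.2 Features and Interpolation Points

We identify $t\in\Omega_t$ with $y=2t-\mathbf 1\in Y=[-1,1]^N$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the uniform probability measure on $Y$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell^1$-norm. Fix $0<\varepsilon\le1$ and an integer $\beta\ge80N/\varepsilon$, and put
$$\delta=M^{-4/\beta},\qquad \lambda=\frac{6\log M}{M},\qquad l=4\beta+N+3,\qquad L=l+N,\qquad\kappa=2\cdot10^4$$
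Then $\delta^{-20N}\le M^\varepsilon$, and every fixed power of $\log M$ is $\lesssim\delta^{-1}$. Throughout, $M$ is sufficiently large in terms of $N$ and $\beta$.

**Definition 3.1 (Feature Distribution).** Draw a direction $\theta$ with $|\theta|_1=1$ and a knot $z\in[-1,1]$ by one of three rules, each used with probability $1/3$.

- **Affine.** $\theta$ is uniform on $\{\pm e_1,\dots,\pm e_N\}$ and $z=-1$.
- **Axial.** $\theta$ is uniform on $\{e_1,\dots,e_5\}$ and, independently, $z$ is uniform on $[-1,1]$.
- **Lattice.** A label $k\in\mathbb Z^N\setminus\{0\}$ is drawn with probability proportional to $|k|_1^{-\beta}$, and $\theta=\theta_k:=k/|k|_1$. Independently, $z$ has density proportional to $(1-z^2)^\beta$.

With $\sigma(z)=\max(z,0)$, the resulting feature is
$$\psi=\frac{\sigma(\theta\cdot y-z)}{2|\theta|}=\sigma(b\cdot t+c),\qquad b=\frac{\theta}{|\theta|},\quad c=-\frac{z+\theta\cdot\mathbf 1}{2|\theta|}$$

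This defines a distribution of $(b,c)$ on $S^{N-1}\times[-\sqrt N,\sqrt N]$, of the kind allowed in [3], that depends only on $N$ and $\beta$. The factor $2|\theta|$ lies in $[2/\sqrt N,2]$ and only affects constants. We denote the joint density of a lattice label and its knot by $\varrho_k(z)=c_\beta|k|_1^{-\beta}(1-z^2)^\beta$, so that $\sum_k\int\varrho_k=1/3$.

**The Surrogate.** Let $\psi_1,\dots,\psi_M$ be independent features. For $w\in\mathbb R^M$ write
$$g_w=\sum_{m=1}^Mw_m\psi_m,\qquad \|w\|_M=\sqrt M\,|w|$$
Note that $\|g_w\|_\infty\lesssim|w|_1\le\|w\|_M$. Suppose that $T\subset Y$ is finite and that the feature matrix $(\psi_m(y))_{y\in T,\,m\le M}$ has full row rank. Define
$$w_T(v)=\operatorname*{arg\,min}\{|w|:\ g_w=v\text{ on }T\},\qquad I_Tv=g_{w_T(v)}$$
Both maps are linear in $v$, and we extend them to complex $v$ by linearity. The surrogate of [3] is $u_h=I_Tu_{h_x}$, with $I_T$ applied to each finite element coefficient.

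**Cells and Admissible Sets.** For $i\le5$, let $M_i$ be the number of axial features with direction $e_i$. Their knots cut $[-1,1]$ into $M_i+1$ gaps. Group these gaps into triples from the left, joining any remaining gaps to the last triple. The resulting intervals are the *$i$-cells*. We number them consecutively and assign a common endpoint to the cell on its right.

**Definition 3.2 (Neighbors, Free Points, Admissible Sets).** Two points of $Y$ are *$i$-neighbors* if their $i$th coordinates lie in $i$-cells whose numbers differ by at most 2.

A point is *free* for a finite set $T$ if, for at least three indices $i\le5$, it has no $i$-neighbor in $T$. The set of free points is denoted by $\mathcal F(T)$.

The set $T$ is *admissible* if each $y\in T$ can be given a three-element set $S(y)\subset\{1,\dots,5\}$ such that distinct $y,y'\in T$ are not $i$-neighbors for any $i\in S(y)\cap S(y')$.

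Adding a free point to an admissible set gives an admissible set.

**Definition 3.3 (Interpolation Points).** Let $1\le J\le M/\kappa$.

- The *random design* consists of $J$ independent uniform points of $Y$, independent of the features.
- The *greedy design* uses the functions $\phi_k(y)=(1+|k|)^{-L}e^{\mathrm i\pi k\cdot y/2}$ and the indicator
$$E_T(y)^2=\sum_{k\in\mathbb Z^N}|\phi_k(y)-I_T\phi_k(y)|^2$$
Start from a random design $T_0$ of $n=\lceil\delta^{2N}J\rceil$ points. For $j=0,\dots,n-1$, choose $y^{(j)}\in\mathcal F(T_j)$ with
$$\eta_j:=E_{T_j}(y^{(j)})\ge\tfrac12\sup_{\mathcal F(T_j)}E_{T_j}$$
and set $T_{j+1}=T_j\cup\{y^{(j)}\}$. Return a set $T_j$ for which $\eta_j$ is smallest.

For large $M$, the greedy design has at most $2n-1\le\min(J,\delta^{2N}M)$ points. Its construction involves no PDE solves.

### 3.3 Approximation and Stability

We first collect what is needed from the random features.

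**Lemma 3.1 (Typical Draws).** *With probability at least $1-C\delta$, the following hold.*

(a) *All $2N$ affine features occur, and $M_i\ge M/20$ for $i\le5$.*

(b) *Every lattice feature has $|k|_1\le1/\delta$ and $|z|\le1-2\delta$.*

(c) *For every $k$, each open interval $I\subset[-1,1]$ with $\int_I\varrho_k\ge\lambda$ contains a knot with label $k$.*

(d) *Each interval of length $\tau\ge1/M$ contains $\lesssim M\tau\log M$ axial and lattice knots.*

(e) *Each cell $I$ has length $|I|\lesssim\lambda$, and $\sum_I|I|^{-2}\le M^3/\delta$, where the sum runs over all cells.*

**Proof.** Part (a) follows from Chernoff's inequality. One feature violates (b) with probability $\lesssim\delta^{\beta-N}\le M^{-2}$.

For (c), cut $[-1,1]$ from the left into intervals of $\varrho_k$-mass $\lambda/2$, discarding the remainder. Over all $k$ this gives at most $M$ intervals. Each receives no knot with its label with probability at most $e^{-M\lambda/2}=M^{-3}$, and any interval of mass at least $\lambda$ contains one of them. The same argument for the axial knots gives the first bound in (e).

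The axial and lattice knots have bounded densities. Chernoff's inequality, applied to $2M$ intervals of length $1/M$, therefore gives (d). The total failure probability so far is $O(1/M)$.

Given $M_i$, half the length of three consecutive gaps has the $\mathrm{Beta}(3,M_i-2)$ distribution, whose moment of order $-2$ is $M_i(M_i-1)/2$. Conditionally on (a), the sum in (e) thus has expectation $\lesssim M^3$. Markov's inequality completes the proof. ∎

We call a draw *typical* if (a)–(e) hold.

As in [18], our approximant comes from a Fourier series and univariate splines. By (b), however, there are no lattice knots near $\pm1$. This will later keep the kinks away from the corners of $Y$, but it requires a ridge expansion whose profiles are flat at both endpoints.

**Lemma 3.2 (Ridge Expansion with Flat Profiles).** *Every $v\in H^l(Y)$ has a uniformly convergent expansion $v(y)=\sum_{k\ne0}v_k(\theta_k\cdot y)$ with $v_k(\pm1)=v_k'(\pm1)=0$ and*
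$$|v_k''(z)|\lesssim|k|_1^{-N-1}\varrho_k(z)^2\,\|v\|_{H^l},\qquad -1\le z\le1 \tag{3.2}$$

**Proof. 1. Polynomials.** Put $q=2\beta+2$, and call a univariate polynomial *flat* if it is divisible by $(1-z^2)^q$. Let $\mathcal S$ be the linear span of the polynomials $G(\theta_k\cdot y)$ with $G$ flat and $k\ne0$. We claim that $\mathcal S$ contains every polynomial.

Fix $\omega\in\{\pm1\}^N$ and a flat $G$. On the hyperplane $\theta\cdot\omega=1$, the class of $G(\theta\cdot y)$ modulo $\mathcal S$ depends polynomially on $\theta$. It vanishes at all rational $\theta$ with sign pattern $\omega$, since these have the form $\theta_k$. Hence it vanishes identically. Differentiating along the hyperplane at $\theta=\omega/N$ gives
$$(\xi_1\cdot y)\cdots(\xi_j\cdot y)\,G^{(j)}(\omega\cdot y/N)\in\mathcal S\qquad\text{for all }\xi_1,\dots,\xi_j\perp\omega$$
Every univariate polynomial differs from a flat one by a polynomial of degree less than $2q$. For $j\ge2q$, the derivative $G^{(j)}$ is therefore an arbitrary polynomial. Thus $\mathcal S$ contains $\mathcal I_\omega^{2q}$, where $\mathcal I_\omega$ is the ideal generated by the forms $\xi\cdot y$ with $\xi\perp\omega$.

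Take a second sign vector $\omega'\ne\pm\omega$. Since $\omega^\perp+\omega'^\perp=\mathbb R^N$, every monomial of degree at least $4q$ lies in $\mathcal I_\omega^{2q}+\mathcal I_{\omega'}^{2q}\subset\mathcal S$.

Finally, $(1-z^2)^q$ is invertible modulo $z^{4q}$. For each $j\ge0$ there is thus a flat $G$ with $G\equiv z^j$ modulo $z^{4q}$, and it follows that $(\theta_k\cdot y)^j\in\mathcal S$ for all $k$. These powers span the homogeneous polynomials of degree $j$, which proves the claim.

**2. General Functions.** Extend $v$ boundedly to a 4-periodic $H^l$ function. Its Fourier coefficients satisfy $|\hat v_k|\lesssim(1+|k|)^{-l}\|v\|_{H^l}$, and
$$v(y)=\hat v_0+\sum_{k\ne0}\tilde v_k(\theta_k\cdot y),\qquad\tilde v_k(z)=\operatorname{Re}\bigl(\hat v_ke^{\mathrm i\pi|k|_1z/2}\bigr)$$
Let $P_k$ be the polynomial of degree less than $2q$ that matches the derivatives of $\tilde v_k$ of orders $0,\dots,q-1$ at $\pm1$. The $C^q[-1,1]$-norms of $\tilde v_k$ and $P_k$ are $\lesssim|k|_1^{q-l}\|v\|_{H^l}$. Since $q-l=-2\beta-N-1$ and $q-2=2\beta$, Taylor's formula at the nearer endpoint shows that $\tilde v_k-P_k$ satisfies (3.2).

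What remains is the polynomial $\hat v_0+\sum_kP_k(\theta_k\cdot y)$. It has degree less than $2q$ and coefficients $\lesssim\|v\|_{H^l}$. By Step 1 we can fix a representation in $\mathcal S$ of each monomial of such degree. This adds flat polynomials of size $\lesssim\|v\|_{H^l}$ to a fixed finite set of profiles, so (3.2) is preserved. ∎

**Lemma 3.3 (Random-Feature Approximation).** *For a typical draw and every $v\in H^l(Y)$, there is $w^*\in\mathbb R^M$ with*
$$\|v-g_{w^*}\|_\infty\lesssim\lambda^2\|v\|_{H^l},\qquad\|w^*\|_M\lesssim\log M\,\|v\|_{H^l} \tag{3.3}$$

**Proof.** Let $\|v\|_{H^l}=1$. Interpolate each $v_k$ piecewise linearly at $\pm1$ and at the knots with label $k$. If there are no such knots, the interpolant is zero.

By Lemma 3.1(c), each interval $I$ between consecutive nodes has $\int_I\varrho_k\le\lambda$. Equivalence of norms on polynomials of degree $2\beta$ gives $|I|\int_I\varrho_k^2\lesssim(\int_I\varrho_k)^2$. Since also $\varrho_k\lesssim1$, the bound (3.2) yields
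$$|I|\int_I|v_k''|\lesssim|k|_1^{-N-1}\lambda^2,\qquad\int_I|v_k''|\lesssim|k|_1^{-N-1}\lambda$$
The first quantity bounds the interpolation error on $I$, and summing over $k$ gives a total error $\lesssim\lambda^2$.

By the second bound, every slope jump is $\lesssim|k|_1^{-N-1}\lambda$. So is the initial slope, because $v_k'(-1)=0$. We represent the jumps by the lattice features. The remaining affine function has coefficients $\lesssim\lambda$ and is represented by the affine features $(1\pm y_i)/2$. All weights are then $\lesssim\lambda$, so $\|w^*\|_M\lesssim M\lambda$. ∎

Exact interpolation must also fit the residual $v-g_{w^*}$. The axial features do this at small cost, much as weak directions absorb noise in benign overfitting [2].

**Lemma 3.4 (Stability of the Minimum-Norm Interpolant).** *For a typical draw and every admissible set $T$, the feature matrix has full row rank, and*
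$$\|w_T(v)\|_M\lesssim\delta^{-1}\|v\|_{H^l}\qquad\text{for all }v\in H^l(Y) \tag{3.4}$$

**Proof. 1. A Diagonally Dominant System.** For $y\in T$ and $i\in S(y)$, let $\zeta_{i,y}$ be the continuous function on $[-1,1]$ that is affine on each $i$-cell, equals 1 at both endpoints of the cell containing $y_i$, and equals 0 at all other cell endpoints. It vanishes outside that cell and the adjacent ones. By admissibility, for fixed $i$ at most one of these functions is nonzero at any given point. Define
$$Z_y(y')=\frac13\sum_{i\in S(y)}\zeta_{i,y}(y'_i)$$
For $y'\in T$ we have $Z_{y'}(y')=1$. In the sum $\sum_{y\ne y'}Z_y(y')$, the indices $i\in S(y')$ contribute nothing, and each of the other two contributes at most $1/3$. Hence the matrix $(Z_y(y'))_{y',y\in T}$ differs from the identity by at most $2/3$ in the maximum row sum norm.

Any data $r$ on $T$ are therefore interpolated by $\sum_y\alpha_yZ_y$ with $\max|\alpha_y|\le3\max|r|$.

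**2. The Weights.** This interpolant has the form $\sum_{i\le5}G_i(y_i)$, where $G_i$ is continuous, affine on each $i$-cell, and bounded by $\max|r|$. Its slope on a cell $I$ is at most $2\max|r|/|I|$. Representing the slope jumps by axial features and the affine part by affine features gives $w'$ with $g_{w'}=r$ on $T$ and
$$\|w'\|_M^2\lesssim M\max|r|^2\sum_I|I|^{-2}\le\delta^{-1}M^4\max|r|^2$$
This proves full row rank. For $r=v-g_{w^*}$, the bound (3.3) gives $\|w'\|_M\lesssim\delta^{-1/2}(\log M)^2\|v\|_{H^l}$. Since $g_{w^*+w'}=v$ on $T$, minimality gives (3.4). ∎

When $M$ is proportional to $J$, random points do have neighbors. We show that they nevertheless form an admissible set, by a peeling argument of the kind used for sparse random codes [13].

**Lemma 3.5 (Random Points Are Admissible).** *If $J\le M/\kappa$, the random design is admissible with probability at least $1-C/M$.*

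**Proof. 1. The Obstruction.** Suppose that every nonempty subset $R$ of the design contains a point that is free for the rest of $R$. Removing such points one at a time and restoring them in reverse order shows that the design is admissible.

Otherwise there is a subset $R$ of size $n\ge2$ in which every point has an $i$-neighbor among the others for at least three indices $i$. For each $i$, consider the graph of $i$-neighbors on $R$. Two-color a spanning tree of each component with more than one vertex, and let $B_i$ be the union of the larger color classes. Then
$$\text{each point of }B_i\text{ has an }i\text{-neighbor in }R\setminus B_i,\qquad\sum_{i\le5}|B_i|\ge\frac{3n}2 \tag{3.5}$$

**2. Its Probability.** Condition on the numbers $M_i$, which are at least $M/20$ except with exponentially small probability. Fix the index sets of $R$ and of $B_1,\dots,B_5$. For each $i$, the axial knots with direction $e_i$ and the $i$th coordinates of the points are independent and uniform. The five families are independent of each other.

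Reveal only the relative order of these knots and the $i$th coordinates of $R\setminus B_i$. Then insert the points of $B_i$ into this order one at a time. By exchangeability, each is uniformly distributed over the available positions, of which there are more than $M_i$.

The cells whose numbers are within 2 of a cell occupied by $R\setminus B_i$ consist of at most $17n$ gaps. They thus account for at most $18n$ positions at every step. Consequently the event (3.5) has probability at most $(360n/M)^{3n/2}$.

**3. Union Bound.** There are $\binom Jn\le(eJ/n)^n$ choices of $R$ and at most $32^n$ choices of the sets $B_i$. The total probability is therefore at most $\sum_{n=2}^Jp_n^n$, where
$$p_n=32e\cdot360^{3/2}\,\frac JM\Bigl(\frac nM\Bigr)^{1/2}\le32e\Bigl(\frac{360}\kappa\Bigr)^{3/2}<\frac14$$
Since $p_n^2\lesssim n/M$, the sum is $\lesssim M^{-1}\sum_{n\ge2}n4^{2-n}\lesssim M^{-1}$. ∎

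### 3.4 Norm Inequalities for the Feature Space

It remains to control a network between the interpolation points. A typical draw contains only $O(\delta^{-N})$ distinct directions. Averaging over a disc orthogonal to one of them keeps the corresponding ridge function and smooths all the others. This is a quantitative counterpart of the classical separation of ridge functions by differences, for which see [17].

Let $h=\delta^4$, and let $X(g)$ be the supremum of the mean of $|g|$ over all $(N-1)$-dimensional discs $D\subset Y$ of radius at least $h$.

**Lemma 3.6 (Control by Disc Averages).** *For a typical draw and all $w\in\mathbb R^M$,*
$$\|g_w\|_\infty\lesssim\delta^{-N}X(g_w)+M^{-4}\|w\|_M \tag{3.6}$$

**Proof. 1. Ridge Decomposition.** Collect features with parallel directions to write
$$g_w(y)=\sum_{\theta\in\Theta}G_\theta(\theta\cdot y),\qquad\sum_{\theta\in\Theta}\|G_\theta\|_{L^\infty(-1,1)}\lesssim\|w\|_M$$
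Here $\Theta$ consists of pairwise nonparallel vectors $\theta_k$ with $|k|_1\le1/\delta$, so $|\Theta|\lesssim\delta^{-N}$. For distinct $\theta_k,\theta_{k'}\in\Theta$, the projection of $\theta_{k'}$ onto $\theta_k^\perp$ has length
$$\frac{\bigl(|k|^2|k'|^2-(k\cdot k')^2\bigr)^{1/2}}{|k|\,|k'|_1}\ge\delta^2 \tag{3.7}$$
because the expression under the square root is a positive integer.

Let $Y_0\subset Y$ be an axis-parallel cube of side $2h$ that contains a maximum point of $|g_w|$. Put $a=\beta+N$.

**2. Each Profile Is Nearly Polynomial.** Fix $\theta\in\Theta$. We claim that on the interval $I=\theta\cdot Y_0$, of length $2h$, the profile $G_\theta$ is within
$$C\bigl(X(g_w)+\delta^a\|w\|_M\bigr) \tag{3.8}$$
of a polynomial of degree less than $a$.

If $\theta$ is not a coordinate direction and $I\not\subset[-1+\delta,1-\delta]$, then $G_\theta$ is affine on $I$, by Lemma 3.1(b) and $2h\le\delta$.

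In all other cases let $\omega=\operatorname{sign}\theta$, with $\operatorname{sign}0=0$, so that $\theta\cdot\omega=1$. For $z\in I$, the disc with center $z\omega$ and radius $\delta$, orthogonal to $\theta$, lies in $Y$. Indeed, either $|z|\le1-\delta$, or the disc is parallel to a face of $Y$ and centered on the corresponding axis.

Let $\chi$ be a fixed smooth radial probability density on $\theta^\perp$, rescaled to have support in $|\xi|\le\delta$. For $z\in I$,
$$\int_{\theta^\perp}g_w(z\omega+\xi)\chi(\xi)\,d\xi=G_\theta(z)+\sum_{\theta'\ne\theta}A_{\theta'}(z)$$
where $A_{\theta'}$ is the contribution of $G_{\theta'}$. The left-hand side is $\lesssim X(g_w)$ in modulus.

By (3.7) and $|\theta'\cdot\omega|\le1$, there is $\xi'\in\theta^\perp$ with $\theta'\cdot\xi'=\theta'\cdot\omega$ and $|\xi'|\le\delta^{-2}$. Extending $G_{\theta'}$ by zero and translating the integration variable, we get
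$$A_{\theta'}(z)=\int_{\theta^\perp}G_{\theta'}(\theta'\cdot\xi)\,\chi(\xi-z\xi')\,d\xi,\qquad|A_{\theta'}^{(a)}|\lesssim\delta^{-3a}\|G_{\theta'}\|_{L^\infty}$$
On $I$, the sum of the $A_{\theta'}$ therefore differs from a Taylor polynomial of degree less than $a$ by $\lesssim(h\delta^{-3})^a\|w\|_M=\delta^a\|w\|_M$. This proves (3.8).

**3. Conclusion.** Summing over $\Theta$ and using $\delta^{a-N}=M^{-4}$, we find a polynomial $P$ of degree less than $a$ with
$$\|g_w-P\|_{L^\infty(Y_0)}\lesssim\delta^{-N}X(g_w)+M^{-4}\|w\|_M$$
By scaling and equivalence of norms, $\|P\|_{L^\infty(Y_0)}$ is bounded by a constant times the mean of $|P|$ over a cylinder inscribed in $Y_0$. This cylinder is a union of parallel discs of radius $h$, so the mean is at most $X(g_w)+\|g_w-P\|_{L^\infty(Y_0)}$. This gives (3.6). ∎

The first consequence is a sampling inequality. Its second step follows the approach to random least squares in [7].

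**Lemma 3.7 (Sampling Inequality).** *Fix a typical draw, and let $T_0$ consist of $n\le M$ independent uniform points. With probability at least $1-C/M$, for all $w\in\mathbb R^M$,*
$$\|g_w\|_2+n^{-1/2}\|g_w\|_\infty\lesssim\max_{T_0}|g_w|+\delta^{-14N}n^{-2}\|w\|_M \tag{3.9}$$

**Proof.** Put $\tau=\delta^{-7N}/n\ge1/M$. If $\tau>1/2$, then (3.9) follows from $\|g_w\|_\infty\lesssim\|w\|_M$. We may thus assume $\tau\le1/2$.

**1. A Pointwise Bound.** Let $D\subset Y$ be a disc of radius at least $h$. Since $Y$ contains the unit ball, some $y^\circ\in Y$ has distance at least 1 from the hyperplane of $D$. For $y\in D$, consider the segment $y+r(y^\circ-y)$, $0\le r\le\tau$, which lies in $Y$.

Along this segment each form $\theta\cdot y$ varies by at most $2\tau$. By Lemma 3.1(d), the number of features with a kink inside the segment is $\lesssim|\Theta|M\tau\log M\lesssim\delta^{-2N}M\tau$. Each of these features is $\lesssim\tau$ on the segment. By Cauchy–Schwarz, $g_w$ differs there from an affine function by $\lesssim\delta^{-N}\tau^{3/2}\|w\|_M$. Hence
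$$|g_w(y)|\lesssim\frac1\tau\int_0^\tau|g_w(y+r(y^\circ-y))|\,dr+\delta^{-N}\tau^{3/2}\|w\|_M$$
The map $(y,r)\mapsto y+r(y^\circ-y)$ is injective on $D\times[0,\tau]$, with Jacobian at least $2^{1-N}$. The mean over $D$ of the first term is therefore $\lesssim(\tau h^{N-1})^{-1/2}\|g_w\|_2$. Lemma 3.6 now gives
$$\|g_w\|_\infty\lesssim\delta^{-3N}\tau^{-1/2}\bigl(\|g_w\|_2+\tau^2\|w\|_M\bigr)=(n\delta^N)^{1/2}\bigl(\|g_w\|_2+\tau^2\|w\|_M\bigr) \tag{3.10}$$

**2. Concentration.** We use the following form of the matrix Chernoff inequality [20]. If $A_1,\dots,A_n$ are independent positive semidefinite $M\times M$ matrices with mean $\mathrm{Id}$ and norm at most $R$, then $\sum_jA_j\succeq\frac n2\mathrm{Id}$ with probability at least $1-Me^{-n/(8R)}$.

Define the symmetric matrix $\Gamma$ by $w^\top\Gamma w=\|g_w\|_2^2+\tau^4\|w\|_M^2$, and let $\boldsymbol\psi(y)$ be the vector of features. The matrices
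$$\Gamma^{-1/2}\bigl(\boldsymbol\psi(y)\boldsymbol\psi(y)^\top+\tau^4M\,\mathrm{Id}\bigr)\Gamma^{-1/2},\qquad y\in T_0$$
have mean $\mathrm{Id}$. By (3.10) their norm is $\lesssim1+n\delta^N\lesssim n\delta^N$. Outside an event of probability at most $M\exp(-c\delta^{-N})\lesssim1/M$, we thus have, for all $w$,
$$\|g_w\|_2^2\le\frac2n\sum_{y\in T_0}g_w(y)^2+\tau^4\|w\|_M^2$$
Together with (3.10), this proves (3.9). ∎

The second consequence is that little is lost by searching only among free points.

**Lemma 3.8 (Remez-Type Inequality).** *For a typical draw and every set $T$ with $|T|\le\delta^{2N}M$, the set $\mathcal F(T)$ is nonempty, and for all $w\in\mathbb R^M$,*
$$\|g_w\|_\infty\lesssim\delta^{-N}\sup_{\mathcal F(T)}|g_w|+M^{-4}\|w\|_M \tag{3.11}$$

**Proof.** Let $D\subset Y$ be a disc of radius at least $h$, with unit normal $\nu$. At most one index has $\nu_i^2>1/2$. A point that is not free therefore has an $i$-neighbor in $T$ for some $i\le5$ with $\nu_i^2\le1/2$.

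For such $i$, the coordinate $y_i$ has slope at least $1/\sqrt2$ along $D$. Under the uniform distribution on $D$ it thus has density $\lesssim1/h$. The values of $y_i$ that give an $i$-neighbor in $T$ fill at most $5|T|$ cells, of total length $\lesssim\delta^{2N}\log M$.

Hence the fraction of $D$ that is not free is $\lesssim\delta^{2N-4}\log M$. In particular $\mathcal F(T)\neq\emptyset$, and
$$X(g_w)\le\sup_{\mathcal F(T)}|g_w|+C\delta^{2N-4}\log M\,\|g_w\|_\infty$$
Insert this in (3.6). Since $N\ge5$, the factor $\delta^{N-4}\log M$ tends to zero, and the last term can be absorbed. ∎

### 3.5 Error Estimates

**Theorem 3.1 (Minimum-Norm Interpolation of Smooth Functions).** *Let $N\ge5$ and $1\le J\le M/\kappa$. For either design, with probability at least $1-CM^{-4/\beta}$, the interpolant is well defined and the following holds for all $v\in H^L(Y)$.*

*For the random design,*
$$\|v-I_Tv\|_2+J^{-1/2}\|v-I_Tv\|_\infty\lesssim M^\varepsilon J^{-2}\|v\|_{H^L} \tag{3.12}$$
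*For the greedy design,*
$$\|v-I_Tv\|_\infty\lesssim M^\varepsilon J^{-2}\|v\|_{H^L} \tag{3.13}$$

**Proof.** We work on the event that the draw is typical and that the random points are admissible and satisfy (3.9). By Lemmas 3.1, 3.5 and 3.7, this event has the stated probability. By Lemma 3.8 every greedy step can be carried out, and all the sets $T_j$ are admissible. Lemma 3.4 shows that all interpolants exist.

Let $\|v\|_{H^L}=1$, take $w^*$ from Lemma 3.3, and set $r=v-g_{w^*}$ and $w=w^*-w_T(v)$. Then
$$v-I_Tv=r+g_w,\qquad\|r\|_\infty\lesssim\lambda^2,\qquad\|w\|_M\lesssim\delta^{-1} \tag{3.14}$$

**Random Design.** On $T$ we have $g_w=-r$. By (3.9) with $n=J$, the left-hand side of (3.12) is $\lesssim\lambda^2+\delta^{-14N-1}J^{-2}\lesssim M^\varepsilon J^{-2}$.

**Greedy Design.** We adapt the telescoping argument by which $f$-greedy kernel interpolation gains half an order [21]. Put $w_{j,k}=w_{T_j}(\phi_k)$. The increment $w_{j+1,k}-w_{j,k}$ lies in the kernel of the feature matrix of $T_j$, and the minimum-norm vector $w_{j,k}$ is orthogonal to that kernel. Thus
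$$\|w_{j+1,k}-w_{j,k}\|_M^2=\|w_{j+1,k}\|_M^2-\|w_{j,k}\|_M^2$$
The network whose weights are this increment vanishes on $T_0$ and equals $\phi_k-I_{T_j}\phi_k$ at $y^{(j)}$. Applying (3.9) to its real and imaginary parts and summing over $k$ gives
$$\eta_j^2\lesssim\delta^{-28N}n^{-3}\sum_k\bigl(\|w_{j+1,k}\|_M^2-\|w_{j,k}\|_M^2\bigr)$$
By (3.4) and $L=l+N$, we have $\sum_k\|w_{n,k}\|_M^2\lesssim\delta^{-2}\sum_k(1+|k|)^{-2N}\lesssim\delta^{-2}$. Summing over the $n$ steps therefore yields
$$\min_j\eta_j\lesssim\delta^{-14N-1}n^{-2}\le\delta^{-18N-1}J^{-2}$$

Periodic extension gives a uniformly convergent series $v=\sum_k\alpha_k\phi_k$ with $\sum_k|\alpha_k|^2\lesssim1$. By Cauchy–Schwarz, $|v-I_Tv|\lesssim E_T$ pointwise. For the returned set $T$, we have $E_T\le2\min_j\eta_j$ on $\mathcal F(T)$. Hence (3.14) and (3.11) give
$$\|v-I_Tv\|_\infty\lesssim\delta^{-N}\bigl(\min_j\eta_j+\lambda^2\bigr)+M^{-4}\delta^{-1}\lesssim\delta^{-20N}J^{-2}\le M^\varepsilon J^{-2}$$
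which is (3.13). ∎

We can now state the main result.

**Theorem 3.2 (Unconditional Error Estimates: High Dimensional Case).** *Let Assumption 2.1 hold and fix $0<\varepsilon\le1$. Draw $M\ge\kappa J$ independent features as in Definition 3.1, and let $1\le s\le p+1$ be an integer. For either design, the following holds with probability at least $1-CM^{-4/\beta}$, on an event that does not depend on the PDE or the mesh.*

***Random Design.***
$$\|u-u_h\|_{\mathcal O}\lesssim h_x^s\|u\|_{L^2(\Omega_t;H^s(\Omega_x))}+M^\varepsilon J^{-2}\,C_f \tag{3.15}$$
$$\|u-u_h\|_{L^\infty(\Omega_t;L^2(\Omega_x))}\lesssim h_x^s\|u\|_{L^\infty(\Omega_t;H^s(\Omega_x))}+M^\varepsilon J^{-3/2}\,C_f \tag{3.16}$$

***Greedy Design.*** *The estimate (3.15) holds, and*
$$\|u-u_h\|_{L^\infty(\Omega_t;L^2(\Omega_x))}\lesssim h_x^s\|u\|_{L^\infty(\Omega_t;H^s(\Omega_x))}+M^\varepsilon J^{-2}\,C_f \tag{3.17}$$

*In particular, for $J=\lfloor M/\kappa\rfloor$ the parametric term is $\lesssim M^{-2+\varepsilon}C_f$ in (3.15) and (3.17), and $\lesssim M^{-3/2+\varepsilon}C_f$ in (3.16).*

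**Proof.** Since $I_T$ is linear, $u_h$ does not depend on the basis of $V_{h_x}$. Choose an $L^2(\Omega_x)$-orthonormal basis, and let $u_1(t),\dots,u_K(t)$ be the coefficients of $u_{h_x}$. Then
$$\|u_{h_x}(\cdot,t)-u_h(\cdot,t)\|_{\Omega_x}^2=\sum_{j=1}^K|u_j(t)-I_Tu_j(t)|^2$$
and Lemma 2.1 gives $\sum_j\|u_j\|_{H^L}^2\lesssim C_f^2$. Apply Theorem 3.1 to each coefficient, integrating in $t$ or taking the supremum as appropriate. Adding (3.1) completes the proof. ∎

**Remark 3.1 (Relation to the Conditional Estimate).** Theorem 3.2 does not verify the hypothesis of [3], and it could not do so as that hypothesis is literally stated. Its first part asks one $M$-dimensional space to approximate the whole unit ball of the Barron space at the rate $M^{-1/2}$. The Kolmogorov widths of that ball in $L^2$ are $\gtrsim M^{-3/(2N)}$ by [19], which excludes this for $N>3$ and large $M$. Our proof uses the higher regularity (2.1) instead.

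The next bound shows that the exponent is optimal. Its proof is the standard restriction to lines, compare [18], and is included for completeness.

**Proposition 3.1 (Optimality of the Exponent).** *Suppose that $t\mapsto u(\cdot,t)$ is not affine. There is $c_u>0$ such that, for all $M\ge1$, all $(b_m,c_m)\in\mathbb R^{N+1}$ and all $v_0,\dots,v_M\in L^2(\Omega_x)$,*
$$\Bigl\|u-v_0-\sum_{m=1}^Mv_m\,\sigma(b_m\cdot t+c_m)\Bigr\|_{\mathcal O}\ge c_uM^{-2}$$

**Proof.** Choose a unit vector $\varphi\in L^2(\Omega_x)$ such that the smooth function $v(t)=(u(\cdot,t),\varphi)_{\Omega_x}$ is not affine. There are a unit vector $\xi$ and a cylinder in $\Omega_t$ with axis $\xi$ on which $|\partial_\xi^2v|\ge\gamma>0$. Let $r(t)$ be the inner product of the error with $\varphi$.

Each segment of the cylinder parallel to $\xi$ splits into at most $M+1$ intervals on which the network is affine. On such an interval of length $\ell$, every second difference of $r$ with step $\ell/3$ has modulus at least $\gamma\ell^2/9$. Hence $\int r^2\gtrsim\gamma^2\ell^5$ over that interval. By Hölder's inequality, $\sum\ell^5\ge(\sum\ell)^5(M+1)^{-4}$. Integrating over the cross-section of the cylinder proves the claim. ∎

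## 4 Parameter Reconstruction in QPAT

### 4.1 Model Problem

Assume in addition that $\mu_1,\dots,\mu_N$ are linearly independent. Let $u^{\rm phys}(t)$ solve
$$-\Delta u^{\rm phys}+\mu(\cdot,t)u^{\rm phys}=0\ \text{ in }\Omega_x,\qquad u^{\rm phys}=g\ \text{ on }\partial\Omega_x$$
where $g\in H^{1/2}(\partial\Omega_x)$ and $g\ge g_{\min}>0$. In this section constants may also depend on $g$.

For an $H^1$ lifting $g^{\rm lift}$ of $g$, the function $u=u^{\rm phys}-g^{\rm lift}$ solves (1.1) with the affine right-hand side $f=\Delta g^{\rm lift}-\mu g^{\rm lift}$. The absorbed energy and its surrogate are
$$H(t)=\mu(\cdot,t)\,u^{\rm phys}(t),\qquad H_h(t)=\mu(\cdot,t)\bigl(u_h(\cdot,t)+g^{\rm lift}\bigr)$$
Let $Q$ be the $L^2$-projection onto functions that are constant on pixels of diameter at most $h_Q$ partitioning $\Omega_x$. Given data $Q_{\rm obs}$, the estimator of [3] is
$$\hat t\in\operatorname*{arg\,min}_{t\in\Omega_t}\|Q_{\rm obs}-QH_h(t)\|_{\Omega_x} \tag{4.1}$$

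### 4.2 Error Analysis of the Potential Reconstruction

The following lemma is an instance of the finite-measurement principle of Alberti and Santacesaria [1]. We give the short proof.

**Lemma 4.1 (Global Stability).** *There is $h_*>0$ such that, if $h_Q\le h_*$, then*
$$|t-t'|\lesssim\|QH(t)-QH(t')\|_{\Omega_x}\qquad\text{for all }t,t'\in\Omega_t$$

**Proof.** The function $g_{\min}\exp\bigl(\sqrt{\mu_{\max}}\,(x_1-\sup_{\Omega_x}x_1)\bigr)$ is a subsolution that lies below $g$ on the boundary. By the weak maximum principle, $u^{\rm phys}$ has a positive lower bound that is uniform in $t$.

The difference $v=u^{\rm phys}(t)-u^{\rm phys}(t')$ lies in $H_0^1(\Omega_x)$ and satisfies
$$\Delta v=H(t)-H(t'),\qquad\bigl(\mu(\cdot,t)-\mu(\cdot,t')\bigr)u^{\rm phys}(t)=H(t)-H(t')-\mu(\cdot,t')v$$
The first identity gives $\|v\|_{\Omega_x}\lesssim\|H(t)-H(t')\|_{\Omega_x}$. The second, together with linear independence, then gives
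$$|t-t'|\lesssim\|\mu(\cdot,t)-\mu(\cdot,t')\|_{\Omega_x}\lesssim\|H(t)-H(t')\|_{\Omega_x}$$

The map $H:\Omega_t\to L^2(\Omega_x)$ is $C^1$, so the derivatives $DH(t)\xi$ with $t\in\Omega_t$ and $|\xi|=1$ form a compact set. On this set $Q$ tends uniformly to the identity as $h_Q\to0$. Hence $\|(\mathrm{Id}-Q)(H(t)-H(t'))\|_{\Omega_x}$ is an arbitrarily small multiple of $|t-t'|$ for small $h_Q$, and it can be absorbed. ∎

**Theorem 4.1 (Potential Reconstruction Error Estimate).** *Let $h_Q\le h_*$, and let $u_h$ be the surrogate of Theorem 3.2 with the greedy design and $J=\lfloor M/\kappa\rfloor$. With probability at least $1-CM^{-4/\beta}$, for every $t^\dagger\in\Omega_t$, all data $Q_{\rm obs}$ and every minimizer (4.1),*
$$|\hat t-t^\dagger|+\|\mu(\cdot,\hat t)-\mu(\cdot,t^\dagger)\|_{L^\infty(\Omega_x)}\lesssim\gamma+h_x^s\|u\|_{L^\infty(\Omega_t;H^s(\Omega_x))}+M^{-2+\varepsilon}C_f$$
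*where $\gamma=\|Q_{\rm obs}-QH(t^\dagger)\|_{\Omega_x}$ is the noise level. For the random design the same holds with $M^{-3/2+\varepsilon}$ in the last term.*

**Proof.** Put $E=\sup_t\|H(t)-H_h(t)\|_{\Omega_x}$, so that $E\le\mu_{\max}\|u-u_h\|_{L^\infty(\Omega_t;L^2(\Omega_x))}$. Comparing $\hat t$ with $t^\dagger$ in (4.1) gives $\|Q_{\rm obs}-QH_h(\hat t)\|_{\Omega_x}\le\gamma+E$. Therefore
$$\|QH(\hat t)-QH(t^\dagger)\|_{\Omega_x}\le2\gamma+2E$$
Lemma 4.1 and (3.17), or (3.16), bound $|\hat t-t^\dagger|$. The bound for the potential follows because $\mu$ is affine in $t$ with bounded coefficients. ∎

**Remark 4.1 (General Measurements).** In [3], $Q$ is any $L^2$-stable projection, and $\hat t$ is assumed to lie in a neighborhood of $t^\dagger$ on which the inverse problem is Lipschitz stable. Under those hypotheses the same proof gives the same rates, with the assumed stability in place of Lemma 4.1.

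## 5 Conclusions

We proved error estimates for the finite element–ELM surrogate without approximation or stability assumptions, and raised its convergence exponent from $1/2$ to $2-\varepsilon$.

**Main takeaways:**

- Independent ReLU features with a suitable distribution come arbitrarily close to the best exponent available to fully trained two-layer ReLU networks.
- Minimum-norm interpolation at uniform random points achieves this in mean square, with a number of features proportional to the number of PDE solves.
- Greedy points, chosen without reference to the PDE, give the same rate in the max norm and in the inverse problem.

The results are asymptotic. The feature distribution depends on $\varepsilon$, the constants depend on $N$ and $\varepsilon$, and we have neither optimized $\kappa$ and $\beta$ nor estimated the cost of the greedy search. We do not know whether the random design also attains the exponent 2 in the max norm.
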